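# Selecting a generative classifier for prediction gains exactly one derivative

Claude

*Autonomous unpublished manuscript*

**Abstract:** Criteria such as AIC$_{cond}$ and BEC fit class densities by maximum likelihood and then choose the model for its predictive power. This paper determines when that strategy can compete with direct estimation of the log-odds. Let the class densities have smoothness $\beta$ and the log-odds smoothness $\alpha\ge\beta$, in dimension $d$. Over all class models, penalties and independent priors, the best attainable risk is of order $n^{-2s/(2s+d)}$, with $s=\min(\alpha,\beta+1)$. The strategy is thus minimax optimal exactly when $\alpha\le\beta+1$. This threshold survives a joint selection among $\exp(n^\delta)$ models. We prove this for an oracle which knows the expected risks when $d\ge3$, and for every data-driven criterion, applied to bounded models, when $d>\max(2\alpha+2,4\beta+4)$. Finally, if unlabeled data may be used to design the model, optimality is restored if and only if their number is at least of order $n^{1-2/(2\alpha+d)}$.

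**Key-words:** Generative Models, Predictive Deviance, Model Selection, Maximum Likelihood, Unlabeled Data, Minimax Rates

## 1 Introduction

A generative classifier estimates one density per class and applies Bayes' formula. A predictive classifier estimates the conditional distribution of the label directly. The first is more efficient when a parametric model is correct [7]. The second is safer when the model is wrong [14], and it follows Vapnik's advice not to solve a harder problem as an intermediate step [20].

Vandewalle, Biernacki, Celeux and Govaert [19], after Bouchard and Celeux [3], take a middle course. They keep maximum likelihood to fit each generative model, but look for the model with the smallest expected predictive deviance. Their theory concerns a fixed, regular and correct model, although the strategy is most attractive when no model is correct. Two questions remain. Can a good choice of model repair what is lost by fitting it generatively? And what do unlabeled data contribute to this choice?

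We study both questions over smoothness classes, with no restriction on the form of the class models. Say that a method attains smoothness $s$ if its worst-case risk is of order $n^{-2s/(2s+d)}$. When the densities have smoothness $\beta$ and the log-odds has smoothness $\alpha>\beta+1$, the results are as follows.

| Choice of the generative model | Smoothness attained |
|---|---|
| Optimal for estimating the densities | at most $\beta$ |
| Optimal for prediction, among all models and priors | exactly $\beta+1$ |
| Selected from $\exp(n^\delta)$ candidates (conditions in Theorem 2) | strictly less than $\alpha$ |
| Designed from $N$ unlabeled points | $\alpha$ if and only if $N\gtrsim n^{1-2/(2\alpha+d)}$ |

The closest earlier result is due to Long, Servedio and Simon [13]. In a framework inspired by Goldberg [11], they construct a particular learning problem which no generative algorithm solves. It gives no rates over smoothness classes and does not concern selection. Optimal rates for direct estimation are classical [17, 21]; see [12] for a recent treatment of density ratios. It is also known that a rough design density biases particular smoothers, such as the Nadaraya–Watson estimator [8]. Our lower bounds show that a bias of this kind affects every likelihood method. In this respect they resemble the example of Robins and Ritov [16], although the mechanism is different.

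Section 2 describes the classifiers and their risk. Section 3 gives the exact rate of the best model. Sections 4 and 5 deal with selection and with unlabeled data, and Section 6 discusses what is left open. All proofs are in the appendices.

## 2 Generative classifiers and their predictive risk

### 2.1 Notation

The predictor space is $[0,1]^d$. There are two equally likely classes, with densities $p_0,p_1$, marginal density $p_2=(p_0+p_1)/2$ and log-odds $f=\log(p_1/p_0)$. We observe independent iid samples $S_k=(X_{k1},\dots,X_{kn_k})$ from $p_k$. The labeled samples have sizes $n_0=n_1=n$. The unlabeled sample has size $n_2=N=O(n)$, and is available only in Theorems 2(b) and 3.

Fix $L>0$, $\alpha>0$ and $0\le\beta\le\alpha$. Let $C^\gamma$ be the Hölder space of order $\gamma$, where $C^0$ carries the supremum norm and $C^1$ the Lipschitz norm. The true pair $(p_0,p_1)$ belongs to

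$$\mathcal P=\{\|\log p_0\|_{C^\beta}\le L,\ \ \|\log p_1\|_{C^\beta}\le L,\ \ \|f\|_{C^\alpha}\le L\}.$$

We write $\|\cdot\|$ for the Lebesgue $L^2$ norm, in one or two variables. An estimator $\hat f$ with error $e=\hat f-f$ has the risks

$$R(\hat f)=\mathbb E\|e\|^2,\qquad R^+(\hat f)=R(\hat f)+\mathbb E\,\frac1{2n}\sum_{k=0}^1\sum_{i=1}^n e(X_{ki})^2 .$$

When $\hat f$ is bounded by a constant, $R$ lies between two constant multiples of the expected predictive deviance per observation, which is the target of [19]. The risk $R^+$ adds the error at the training points.

Put $r_n(\gamma)=n^{-2\gamma/(2\gamma+d)}$. The minimax risk over all estimators has the usual order $r_n(\alpha)$; this also follows from (B.1) and Theorems 1 and 3. Constants $c,C$ depend only on $\alpha,\beta,L,d$ and on bounds declared to be fixed. They never depend on the models. Throughout, $n$ is large.

### 2.2 Likelihood classifiers

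A *likelihood classifier* is an estimator

$$\hat f=T_1-T_0+\hat c,$$

where the intercept $\hat c$ is any statistic and the scores $T_k$ are of one of the two following types. All functions are assumed measurable.

#### 2.2.1 Plug-in rules

Here $T_k=\log\hat q_k$, where $\hat q_k$ maximizes

$$\sum_{i=1}^n\log q(X_{ki})-\mathrm{pen}_k(q)\tag{1}$$

over a family $\mathcal Q_k$ of positive densities. The family and the penalty are arbitrary, and may depend on $k$ and $n$. We only require that a maximizer exists and is chosen without regard to the order of the sample. Quadratic and mixture discriminant analysis, naive Bayes and log-spline models are examples. So is the selection of each class model by AIC or BIC, among any number of candidates.

#### 2.2.2 Symmetric rules

Here $T_k(x)=\Phi_k(x,(X_{ki})_{i\in I})$, where $I$ is a fixed set of indices and $\Phi_k$ is any real function which is symmetric in all its arguments. Every Bayesian predictive classifier [9] with independent priors $\Pi_0,\Pi_1$ is of this type, with

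$$\Phi_k(x_0,\dots,x_n)=\log\int\prod_{i=0}^n q(x_i)\,\Pi_k(dq).$$

So is the likelihood ratio rule of [1], which refits each class with the new point added.

We put $\mathcal R=R$ for symmetric rules and $\mathcal R=R^+$ for plug-in rules. Some control at the training points is unavoidable for plug-in rules. Without it, any bounded density estimator becomes a maximum likelihood estimator once spikes are placed on the null set of sample points.

### 2.3 Models chosen for their fit to the densities

AIC and BIC aim at a good density estimate. The next proposition, proved in Appendix B, shows the cost of reaching that aim. It is a bias–variance inequality in the spirit of [6].

**Proposition 1** *Let $\beta>0$ and let each $T_k$ depend on $S_k$ only. Suppose that $\mathbb E\|T_0-\log p_0\|^2\le C_0\,r_n(\beta)$ on $\mathcal P$, with $C_0$ fixed. Then $\sup_{\mathcal P}R(\hat f)\ge c\,r_n(\beta)$.*

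## 3 The best model for prediction

**Theorem 1** *Let $s=\min(\alpha,\beta+1)$. In every dimension,*

$$c\,r_n(s)\ \le\ \inf_{\hat f}\ \sup_{\mathcal P}\ \mathcal R(\hat f)\ \le\ C\,r_n(s),$$

*where the infimum runs over all likelihood classifiers. The upper bound is attained by unpenalized maximum likelihood over bounded, piecewise polynomial log-densities.*

*The lower bound $c\,r_n(\beta+1)$ still holds when $f$ is known to lie in a certain finite-dimensional family of $C^\infty$ functions, which does not depend on $n$.*

The lower bound is proved in Appendix B and the upper bound in Appendix E. Together with Proposition 1, the theorem confirms the premise of [3, 19]: choosing the model for prediction improves the rate. It also shows that the improvement is limited to one derivative, even when the conditional model is parametric.

Here is an informal outline of the lower bound. Let $H_k(x,y)$ be the influence of a training point $y$ of class $k$ on the estimated log-odds at $x$. For a likelihood method this kernel is a second derivative, so it is symmetric. (Symmetry also plays a central part in the theory of linear smoothers [5].)

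Put $A=e^f$. Multiplying both densities by the same rough factor leaves $f$ unchanged, so a good classifier must have $H_0(x,y)+H_1(x,y)A(y)\approx0$. Exchanging $x$ and $y$ gives

$$H_0(x,y)\,\{A(x)-A(y)\}\approx0 .$$

Quantitatively, an error $\varepsilon$ forces the influence into a strip $|x-y|\lesssim h$, with $h^{\beta+1}\asymp\varepsilon$. The classifier must nevertheless respond to changes of $f$. An influence which is so concentrated then produces a variance of order $1/(nh^d)$.

The argument uses the likelihood, and not merely the fact that the classes are fitted separately. For comparison, let $T(p)$ minimize the Itakura–Saito contrast $\int(pe^{-T}+T)$ over a linear space $V$ (see [18] for its use in classification). Then $T(pe^f)=T(p)+f$ for all $f\in V$, so the roughness of $p$ causes no bias.

## 4 Selecting among many models

Theorem 1 does not yet settle the case of AIC$_{cond}$, BEC or cross-validation. These criteria look at both classes at once, and the selected classifier no longer has a symmetric influence. Some bound on the number of candidates is also necessary, since selection among enough one-point models is itself a predictive method.

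**Theorem 2** *Let $\alpha>\beta+1$. There is $\delta>0$ such that the following holds for all large $n$ and every list $\hat f_1,\dots,\hat f_M$ of likelihood classifiers with $M\le\exp(n^\delta)$.*

*(a) If $d\ge3$, then*

$$\sup_{\mathcal P}\ \min_{m\le M}\ \mathcal R(\hat f_m)\ \ge\ n^\delta\,r_n(\alpha).$$

*(b) Suppose that $d>\max(2\alpha+2,\,4\beta+4)$, and that the candidates are plug-in rules whose densities satisfy $|\log q|\le B$, with $B$ fixed. Then every selection rule $\hat m=\hat m(S_0,S_1,S_2)$, possibly randomized, satisfies*

$$\sup_{\mathcal P}\ R^+(\hat f_{\hat m})\ \ge\ n^\delta\,r_n(\alpha).$$

The proofs are in Appendices C and D. Part (a) concerns the oracle which knows the true distribution and picks the model of least expected risk. This is the choice which AIC$_{cond}$ is designed to imitate.

Part (b) concerns actual criteria, computed on the data used for fitting, with or without unlabeled data. It also covers parameters shared by the two classes, such as a common variance matrix, provided that they range over a grid of at most $M$ points.

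When $\alpha\le\beta+1$, one bounded model is already optimal by Theorem 1. In the dimensions covered by Theorem 2, fitting by likelihood and then selecting can therefore be minimax optimal **if and only if $\alpha\le\beta+1$**.

## 5 Choosing the model from unlabeled data

We now let the families $\mathcal Q_k$, the penalties and the functions $\Phi_k$ depend arbitrarily on $S_2$. The unlabeled data thus choose among all possible models, and the labeled data fit the chosen one.

**Theorem 3** *Let $\alpha>\beta+1$, $d\ge1$ and $N^*=n^{1-2/(2\alpha+d)}$. Over likelihood classifiers whose models depend on $S_2$,*

$$\inf_{\hat f}\sup_{\mathcal P}\mathcal R(\hat f)=O(r_n(\alpha))\quad\Longleftrightarrow\quad\liminf_{n\to\infty}N/N^*>0 .$$

Necessity is proved in Appendix B and sufficiency in Appendix E. The optimal model gives both classes a common base density, built from local moments of the unlabeled sample.

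Since $N^*=o(n)$, such a sample can be obtained by setting aside a vanishing fraction of the training points and discarding their labels. When $\alpha>\beta+1$, these points are worth more for choosing the model than for fitting it.

## 6 Discussion

Aiming at the predictive deviance brings a real and precisely limited gain. It allows a generative classifier to exploit one more derivative than the class densities possess. Beyond that point, richer models, other priors and long lists of candidates do not give the optimal rate. A large component common to the two classes does, and unlabeled data can supply it.

Several cases are not settled here.

- Theorem 2 locates the threshold, but does not give the exact rate beyond it. We do not know whether its conditions on $d$ are necessary.
- The lower bounds let unlabeled data design or select the model. They do not cover the fit of [19] in which unlabeled points also enter the likelihood, through the EM algorithm.
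- The loss is the expected squared error of the log-odds, or the predictive deviance for bounded rules. No claim is made about the misclassification rate.

## A Identities for influence kernels

### A decomposition of kernels

Let $0<h\le\rho$, with $1/(2\rho)$ an integer. Partition $\mathcal X_0=[0,1/2]^d$ into cubes $Q$ of side $\rho$. Fix a nonzero $v\in C_c^\infty((0,1)^d)$ with $0\le v\le1$, let $v_Q$ be its copy rescaled to $Q$, and put

$$K(x,y)=\sum_Q v_Q(x)v_Q(y).$$

Then $\int K(x,x)\,dx=2^{-d}\|v\|^2$, whereas $\iint K$ and $\|K\|^2$ are $O(\rho^d)$.

Let $a(x)=e^{c_0x}$, where $c_0\in(0,1)$ is fixed below. Take a smooth $\chi\ge0$, supported in $(-1,1)$, whose integer translates sum to one. For integers $0\le i\le1/h$ put

$$a_i=a(ih),\qquad\chi_{i0}(x)=\chi(x/h-i),\qquad\chi_{i1}(x)=\chi_{i0}(x)\,\frac{a(x)-a_i}{h}.$$

For $x,y\in[0,1/2]$ define

$$\omega(x,y)=\sum_{i\ne i'}\frac{\chi_{i0}(x)\chi_{i'0}(y)}{a_i-a_{i'}},\qquad\Delta(x,y)=1-\{a(x)-a(y)\}\,\omega(x,y).$$

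The kernel $\omega$ is antisymmetric and $\Delta$ is symmetric. On $\mathcal X_0^2$, let $\Delta_l=\Delta(x_l,y_l)$ and

$$\Omega_j(x,y)=K(x,y)\,\omega(x_j,y_j)\,\Delta_1\cdots\Delta_{j-1},\qquad 1\le j\le d.$$

These kernels are antisymmetric, and telescoping gives

$$K=K\Delta_1\cdots\Delta_d+\sum_{j=1}^d\{a(x_j)-a(y_j)\}\,\Omega_j .\tag{A.1}$$

Finally, let $(\phi_\nu)$ list the nonzero functions

$$c_0h^\beta\,v_Q(y)\prod_{l\le j}\chi_{i_lk_l}(y_l),\qquad 1\le j\le d,\quad k_l\in\{0,1\}.$$

**Lemma 1** *In one variable, $|\Delta(x,y)|+h|\omega(x,y)|\le Ch/(h+|x-y|)$. Moreover, each $\Omega_j$ can be written $\sum_\nu\psi_\nu(x)\phi_\nu(y)$, with $\sum_\nu\psi_\nu(x)^2\le Ch^{-2\beta-2}$ and with $\psi_\nu$ supported in the same cube as $\phi_\nu$.*

*Proof.* Writing $a(x)-a(y)=(a_i-a_{i'})+(a(x)-a_i)-(a(y)-a_{i'})$ gives

$$\Delta(x,y)=\sum_i\chi_{i0}(x)\chi_{i0}(y)-h\sum_{i\ne i'}\frac{\chi_{i1}(x)\chi_{i'0}(y)-\chi_{i0}(x)\chi_{i'1}(y)}{a_i-a_{i'}}.$$

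Since $|a_i-a_{i'}|\ge c_0h|i-i'|$, both $\Delta$ and $h\omega$ have the form $\sum_{i,k}c_{ik}(x)\chi_{ik}(y)$, with $|c_{ik}(x)|\le C/(1+|x/h-i|)$. This proves the first claim. The sums of squares of these coefficients are bounded, so multiplying the expansions proves the second. ∎

### The experiments

Let $\phi_Q=c_0\rho^\alpha v_Q$ and $\psi_Q=v_Q/(c_0\rho^\alpha)$, so that $K=\sum_Q\psi_Q(x)\phi_Q(y)$. Put

$$w=\sum_\nu t_\nu\phi_\nu,\qquad u=\sum_Q\tau_Q\phi_Q .$$

Under the prior $\Pi$, the coordinates of $\vartheta=(t,\tau)$ are iid, with density proportional to $(1-t^2)^4$ on $(-1,1)$. The logarithmic derivative $\sigma$ of this density has mean zero, and both $\sigma$ and $\sigma'$ have finite second moments.

The $\phi_\nu$ have bounded overlap, and their derivatives of order $q$ are $O(c_0h^{\beta-q})$. The same holds for the $\phi_Q$ with $(\rho,\alpha)$ in place of $(h,\beta)$. Hence $\|w\|_{C^\beta}+\|u\|_{C^\alpha}\le Cc_0$, with $C$ independent of $c_0$.

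Fix a smooth probability density $b$ with compact support in $(1/2,1)^d$. We use $d+1$ experiments, in which

$$p_0=e^{w+u}+\lambda_0b,\qquad p_1=A\,e^{w+u}+\lambda_1b,\qquad A(x)=\begin{cases}a(x_1)e^{-u(x)}&\text{in experiment }0,\\ a(x_j)&\text{in experiment }j\ge1.\end{cases}$$

The numbers $\lambda_k=O(c_0)$ normalize the densities. We have $f=\log(A+\lambda_1b)-\log(1+\lambda_0b)$, so all these pairs belong to $\mathcal P$ once $c_0$ is fixed small enough. On $\mathcal X_0$ we have $p_1=Ap_0$. The law of $p_0$ under $\Pi$ is the same in all experiments.

### Influence kernels

For a function $g$, write $\tilde g=g-\int gb$. Consider any estimator with $R\le\varepsilon^2$ in these experiments. At a fixed $\vartheta$, define for $k=0,1,2$

$$H_k(x,y)=\sum_{i\le n_k}\Big\{\mathbb E[\tilde e(x)\mid X_{ki}=y]-\int\mathbb E[\tilde e(x)\mid X_{ki}=y']\,b(y')\,dy'\Big\}.$$

The centered conditional expectations given different observations are orthogonal. Bessel's inequality therefore yields

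$$\|H_k\|\le C\varepsilon\sqrt{n_k}.\tag{A.2}$$

Write $A_x=A(x)$, $A_y=A(y)$ and

$$[H,\kappa]=\mathbb E_\Pi\iint H(x,y)\,\kappa(x,y)\,p_0(x)p_0(y)\,dx\,dy .$$

The next lemma uses the integration by parts behind the van Trees inequality [10].

**Lemma 2** *In experiment 0,*

$$[H_0+\tfrac12H_2,K]+\mathbb E_\Pi\!\int K(x,x)p_0(x)\,dx=O(\rho^d+\varepsilon\rho^{-\alpha}).\tag{A.3}$$

*In experiment $j\ge1$ with $\Omega=\Omega_j$, and in experiment 0 with $\Omega=\Omega_1$ provided that $\rho^\alpha\le h$,*

$$[H_0,A_x\Omega]+[H_1,A_xA_y\Omega]+\tfrac12[H_2,A_x(1+A_y)\Omega]=O(\rho^d+\varepsilon h^{-\beta-1}).\tag{A.4}$$

*Proof.* Let $\bar e(x)=\mathbb E_\vartheta\,\tilde e(x)$. For fixed $n$, the likelihood is smooth in $\vartheta$ and bounded above and below, so we may differentiate under the expectation.

Suppose that the densities move at velocities $\dot p_k=g_k-(\int g_k)b$, with $g_k$ supported in $\mathcal X_0$. Put $\gamma_k=\int b^2/p_k=O(1)$. Then

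$$\dot{\bar e}(x)=\sum_{k=0}^2\int H_k(x,y)g_k(y)\,dy-\dot f(x)+\gamma_0\!\int g_0-\gamma_1\!\int g_1 .\tag{A.5}$$

For the derivative in $\tau_Q$ in experiment 0, we have $(g_0,g_1,g_2)=(1,0,\frac12)\,\phi_Qp_0$, and $\dot f=-\phi_Q$ on $\mathcal X_0$. Multiply (A.5) by $p_0\psi_Q$, sum over $Q$, and integrate in $x$ and $\vartheta$. The right side becomes the left side of (A.3) plus $[\gamma_0,K]=O(\rho^d)$. After integration by parts in $\tau_Q$, the left side becomes

$$-\mathbb E_\Pi\int\bar e\,p_0\Big\{K(x,x)+\sum_Q\psi_Q\,\sigma(\tau_Q)\Big\}dx .$$

The $\sigma(\tau_Q)$ are independent and centered, and $\|\bar e\|\le C\varepsilon$. So this is $O(\varepsilon\rho^{-\alpha})$.

For the derivative in $t_\nu$, we have $g_k=\phi_\nu p_k$, and $\dot f=0$ on $\mathcal X_0$. Multiply (A.5) by $p_1\psi_\nu$ and proceed in the same way. Since $\sum_\nu\psi_\nu(x)\phi_\nu(x)=\Omega(x,x)=0$, the left side becomes

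$$-\mathbb E_\Pi\int\bar e\,p_1\sum_\nu\psi_\nu\,\sigma(t_\nu)\,dx=O(\varepsilon h^{-\beta-1}).$$

The right side becomes the left side of (A.4) plus $[\gamma_0,A_x\Omega]-[\gamma_1,A_xA_y\Omega]$. By antisymmetry, the second of these terms is zero and the first equals $\frac12[\gamma_0,(A_x-A_y)\Omega]$. It is $O(\rho^d)$, because $|(A_x-A_y)\Omega|\le CK$ by Lemma 1. ∎

The integral in (A.3) is at least a constant $c_1>0$.

**Lemma 3** *For a symmetric rule, possibly depending on $S_2$, the kernels $H_0$ and $H_1$ are symmetric. If there is no unlabeled sample, $H_0$ depends on the true distribution only through $p_0$.*

*Proof.* If $I$ is empty the kernels vanish. Otherwise, let $Z$ denote $|I|-1$ independent observations from $p_k$. The intercept and the other class cancel, so $H_k(x,y)$ equals $(-1)^{k+1}|I|$ times

$$\mathbb E\iint\{\Phi_k(x,y,Z)-\Phi_k(x',y,Z)-\Phi_k(x,y',Z)+\Phi_k(x',y',Z)\}\,b(x')b(y')\,dx'dy'.$$

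The integrand is a double difference of $e$, hence integrable. Both claims follow from this formula. ∎

**Lemma 4** *For each plug-in rule $\hat f$, possibly depending on $S_2$, there is a symmetric rule $\hat f'$ with $R(\hat f')\le CR^+(\hat f)$ at every point of $\mathcal P$.*

*Proof.* Let $G_k(x)$ be the maximum of (1) when $X_{k1}$ is replaced by $x$. It is a symmetric function of $(x,X_{k2},\dots,X_{kn})$. Let $T_0^x$ be the corresponding fit for class 0, and let $e^x$ be the resulting error, centered to have integral zero. Evaluating each criterion at the maximizer of the other gives

$$T_0^y(x)-T_0^y(y)\le G_0(x)-G_0(y)\le T_0^x(x)-T_0^x(y).$$

Thus $g=G_0-T_1+f$ satisfies

$$|g(x)-g(y)|\le|e^x(x)|+|e^x(y)|+|e^y(x)|+|e^y(y)|.$$

Square, integrate against $p_0(x)p_0(y)$ and take expectations. By exchangeability, the right side contributes at most $CR^+$.

Now $G_0-T_0=g+e-\hat c$. So the mean squared distance from $G_0-T_0$ to the constant functions is at most $CR^+$. The same holds for class 1. Take $\hat f'=G_1-G_0+\hat c'$, with $\hat c'$ such that $\int\hat f'=\int\hat f$. ∎

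## B Proofs of Proposition 1 and of the lower bounds in Theorems 1 and 3

### Lower bound in Theorem 1

For any estimator, (A.2) and (A.3) give

$$c_1\le C\{\rho^d+\varepsilon\rho^{-\alpha}+\varepsilon\sqrt{n\rho^d}\}.\tag{B.1}$$

Taking $\rho\asymp n^{-1/(2\alpha+d)}$ yields $\varepsilon^2\ge c\,r_n(\alpha)$.

By Lemma 4, it remains to treat symmetric rules. Here $H_2=0$. By Lemma 3, the second term of (A.4) vanishes and the first equals $\frac12[H_0,(A_x-A_y)\Omega]$. Experiment $j$ thus gives

$$[H_0,\{a(x_j)-a(y_j)\}\Omega_j]=O(\rho^d+\varepsilon h^{-\beta-1}).$$

Lemma 1 gives $\|K\Delta_1\cdots\Delta_d\|^2\le Ch^d$. By Lemma 3 again, for a fixed kernel $\kappa$ the number $[H_0,\kappa]$ is the same in all experiments. We may therefore insert (A.1) into (A.3) and use (A.2), which gives

$$c_1\le C\{\rho^d+\varepsilon\rho^{-\alpha}+\varepsilon h^{-\beta-1}+\varepsilon\sqrt{nh^d}\}.$$

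Fix $\rho$ so that $C\rho^d\le c_1/2$, and take $h=n^{-1/(2\beta+2+d)}$. Then $\varepsilon^2\ge c\,r_n(\beta+1)$. With $\rho$ fixed, the log-odds depends only on $j,\tau,\lambda_0,\lambda_1$. This proves the last assertion of the theorem. ∎

### Proof of Proposition 1

The proof of (A.3) remains valid with $w=0$, $a\equiv1$ and $\alpha$ replaced by $\beta$. Then $p_1\equiv1$ and $f=-\log p_0$. Apply it to the estimator $-T_0$, with $\rho$ a large multiple of $n^{-1/(2\beta+d)}$. We obtain $|[H_0,K]|\ge c_1/2$.

The same $H_0$ is the influence kernel of $\hat f$ at the pair $(p_0,p_0)\in\mathcal P$. Hence (A.2) gives $c\le n\rho^d\sup_{\mathcal P}R(\hat f)$, which is the claim. ∎

### An inequality which uses one experiment only

From here to the end of Appendix D, we assume $\alpha>\beta+1$ and work in experiment 0, with $\Omega=\Omega_1$. Put

$$\rho_n=n^{-1/(2\alpha+d)},\qquad\rho=\Lambda\rho_n,\qquad h=\Lambda^{-(2\alpha+d-1)}\rho_n,$$

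where $1\le\Lambda\le2n^\delta$ and $1/(2\rho)$ is an integer. Then $nh\rho^{d-1}=\rho^{-2\alpha}$. For $\delta$ small enough, $\rho\to0$ and

$$h^{-\beta-1}\log n\le\rho^{-\alpha}.\tag{B.2}$$

In particular $\rho^\alpha\le h$. Consider the antisymmetric kernels $\Omega^{(0)}=\{a(x_1)+a(y_1)\}\Omega$ and $\Omega^{(1)}=\Omega$, and put

$$\Sigma_k=\mathbb E_\Pi\iint H_k\,\Omega^{(k)}\,p_k(x)p_k(y)\,dx\,dy\quad(k=0,1),\qquad\Sigma_2=|[H_2,K]|+|[H_2,A_x(1+A_y)\Omega]|.$$

We have

$$2A_x\Omega=\Omega^{(0)}+K-K\Delta_1+2\{A_x-a(x_1)\}\Omega .$$

By Lemma 1, $\|K\Delta_1\|^2\le Ch\rho^{d-1}$ and $\|\Omega\|^2\le C\rho^{d-1}/h$. Also $|A_x-a(x_1)|\le C\rho^\alpha\le Ch$. So the last two kernels in the display have norm $O(\sqrt{h\rho^{d-1}})$. Combining (A.2)–(A.4), we find that **every** estimator satisfies

$$c_1\le C\{\varepsilon\rho^{-\alpha}+|\Sigma_0|+|\Sigma_1|+\Sigma_2\}+o(1).\tag{B.3}$$

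Consequently, whenever the three $\Sigma_k$ are $O(\varepsilon\rho^{-\alpha})+o(1)$,

$$\varepsilon^2\ge c\,\rho^{2\alpha}=c\,\Lambda^{2\alpha}r_n(\alpha).\tag{B.4}$$

### Necessity in Theorem 3

By Lemmas 3 and 4, we may assume $\Sigma_0=\Sigma_1=0$. By (A.2),

$$\Sigma_2\le C\varepsilon\sqrt{N\rho^{d-1}/h}=C\varepsilon\rho^{-\alpha}\,\Lambda^{2\alpha+d-1}\sqrt{N/N^*}.$$

If $N/N^*\to0$ along a subsequence, let $\Lambda\to\infty$ so slowly that $\Lambda^{2\alpha+d-1}\sqrt{N/N^*}\le1$. Then (B.4) gives $\varepsilon^2/r_n(\alpha)\to\infty$. ∎

## C Proof of Theorem 2(a)

In both parts of Theorem 2 we take $\Lambda\in[n^\delta,2n^\delta]$. Since $\alpha>1$, it suffices to prove (B.4), and we may assume $\varepsilon\le\rho^\alpha$. Put $\ell=\log(2M)+\log n$. We shall use

$$\sqrt n\,\rho^d/h=\rho^{-\alpha}\,\rho_n^{\,d/2-1}\,n^{O(\delta)}.\tag{C.1}$$

By Lemma 4, all candidates may be taken symmetric. Suppose that $\min_mR(\hat f_m)\le\varepsilon^2$ for every $\vartheta$. Then one candidate $\hat f$ has risk at most $\varepsilon^2$ on a set $G$ with $\Pi(G)\ge1/M$.

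We replace $\Pi$ by $\Pi(\cdot\mid G)$. Let $P$ be the resulting law of $\vartheta$ and of the data $Y$. Inequality (A.2) still holds, and all the $\Sigma_k$ vanish. It therefore suffices to recover (A.3) and (A.4) with errors $O(\varepsilon\rho^{-\alpha})+o(1)$. The idea is that conditioning on $G$ hardly affects a typical cube. This use of entropy is familiar from parallel repetition [15].

**Step 1: reformulation.** We treat the two identities together.

- For (A.3), let $\kappa=K$, $k=0$, $\iota=1$ and $\mathcal L=\{0\}$, and use the coordinates $\tau$.
- For (A.4), let $\kappa=\Omega$, $k=1$, $\iota=0$ and $\mathcal L=\{0,1\}$, and use the coordinates $t$.

In both cases $\kappa=\sum_\nu\psi_\nu(x)\phi_\nu(y)$, where $\nu$ now indexes the coordinates in use. Moreover $|\kappa|\le CK/h$ and $\sum_\nu\psi_\nu^2\le C\rho^{-2\alpha}$. Put

$$\xi(x)=\sum_{l\in\mathcal L}\sum_{i\le n}\Big\{\kappa(x,X_{li})-\int\kappa(x,y)p_l(y)\,dy\Big\},\qquad\zeta(x)=\sum_\nu\psi_\nu(x)\,\sigma(\vartheta_\nu).$$

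At a fixed $\vartheta$, we have $\mathbb E[\tilde e(x)\xi(x)]=\sum_{l\in\mathcal L}\int H_l^\circ\,\kappa\,p_l\,dy$, where $H_l^\circ=H_l-\int H_l(x,y')p_l(y')\,dy'$. Integrate this against $p_k(x)$. Replacing $H_l^\circ$ by $H_l$, and $\tilde e$ by $e$, changes the result by $O(\varepsilon\sqrt n\rho^d/h)$. Indeed, the integral of $|\kappa|$ in either variable is $O(\rho^d/h)$.

For $d\ge3$ and small $\delta$, this change is $o(1)$ by (C.1). We must thus prove

$$\mathbb E_P\int_{\mathcal X_0}p_k\,\{e\,\xi+\iota K(x,x)\}\,dx=O(\varepsilon\rho^{-\alpha})+o(1).\tag{C.2}$$

**Step 2: a reference law with independent cubes.** Under $P^*$, let $\vartheta\sim\Pi$, and let the points of class $l$ in $\mathcal X_0$ form a Poisson process of intensity $np_l$. Outside $\mathcal X_0$, the densities depend only on $(\lambda_0,\lambda_1)$. There we use Poisson processes in which this pair is drawn independently of everything else, uniformly from a grid of mesh $1/n$ covering its range. Points are listed in random order. Under $P^*$, the sum in $\xi$ runs over all the points, and its centering term is still $n\int\kappa\,p_l$.

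Conditioning on $G$ costs a factor $M$. Conditioning both Poisson counts to equal $n$ costs a factor $Cn$. Rounding the two $\lambda_l$ upwards to the grid costs $e^2$, and choosing the grid point costs $Cn^2$. Hence $dP/dP^*\le CMn^3$, and $\mathrm{KL}(P\|P^*)\le C\ell$.

Let $\vartheta_Q$ and $Y_Q$ be the parameters and the points attached to $Q$. Under $P^*$ these pairs are independent, so the posterior is a product $\bigotimes_Qq_Q(\cdot\mid Y_Q)$. Relative entropy with respect to a product is at least the sum of the marginal relative entropies. With the chain rule, this gives

$$\sum_Q\mathrm{KL}(P_{Y_Q}\|P^*_{Y_Q})+\sum_Q\mathbb E_P\,\mathrm{KL}(P_{\vartheta_Q\mid Y}\|q_Q)\le C\ell .$$

Given $Y$, draw $\vartheta_Q'$ from $q_Q$, maximally coupled with $\vartheta_Q$. Define

$$E_Q=\{dP_{Y_Q}/dP^*_{Y_Q}\le2\},\qquad F_Q=E_Q^c\cup\{\vartheta_Q'\ne\vartheta_Q\},\qquad\eta_Q=P(F_Q\mid Y).$$

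Since $z\le C(\sqrt z-1)^2$ for $z\ge2$, and the squared Hellinger distance is at most the relative entropy, we have $P(E_Q^c)\le C\,\mathrm{KL}(P_{Y_Q}\|P^*_{Y_Q})$. With Pinsker's inequality, it follows that

$$\sum_Q\rho^d\,\mathbb E\,\eta_Q^2\le C\rho^d\ell=o(1).\tag{C.3}$$

Moreover, on $E_Q$ the law of $(\vartheta_Q',Y_Q)$ is at most twice the law of $(\vartheta_Q,Y_Q)$ under $P^*$.

**Step 3: integration by parts in one cube.** For $x\in Q$, the values $p_k(x)$, $e(x)$, $\xi(x)$ and $\zeta(x)$ depend on $\vartheta$ only through $\vartheta_Q$. Denote by primes their values at $\vartheta_Q'$.

The operator $\sum_\nu\psi_\nu(x)\partial_\nu$ sends $\log q_Q$ to $\xi+\zeta$. It sends $p_k$ to $\kappa(x,x)p_k$, and $e$ to $\iota K(x,x)$. Therefore

$$\mathbb E\big[\,p_k'\{e'(\xi'+\zeta'+\kappa(x,x))+\iota K(x,x)\}\,\big|\,Y\big]=0.$$

Multiply by $\mathbf 1_{E_Q}$. We have $\mathbb E[\mathbf 1_{E_Q}\zeta'^2]\le C\rho^{-2\alpha}$ and $|e'-e|\le C\rho^\alpha\mathbf 1_{F_Q}$. By the Cauchy–Schwarz inequality and (C.3),

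$$\sum_Q\mathbb E\int_Q\mathbf 1_{E_Q}\,p_k'\{e'\xi'+\iota K(x,x)\}\,dx=O(\varepsilon\rho^{-\alpha})+o(1).\tag{C.4}$$

The integrands of (C.2) and (C.4) agree outside $F_Q$. Both $|e|$ and $|e'|$ are bounded by $e^*=|\hat f-c_0x_1|+C\rho^\alpha$. This is a function of $Y$, and $\mathbb E\int_{\mathcal X_0}e^{*2}\le C\rho^{2\alpha}$.

Under $P$ and under $P^*$, given $\vartheta$, the variable $\xi(x)$ is centered, with variance $O(n\rho^d/h^2)$ and summands $O(1/h)$. Since $n\rho^d\ge1$, Bernstein's inequality gives $\mathbb E(|\xi(x)|-\Xi)_+^2\le1$ under both laws, with $\Xi=C\sqrt{n\rho^d}\,h^{-1}\log n$.

Conditioning on $Y$ and using (C.3), we see that the left sides of (C.2) and (C.4) differ by at most

$$C\rho^\alpha\big(\Xi\sqrt{\rho^d\ell}+1\big)+C\sqrt{\rho^d\ell}.$$

By (C.1), this is $o(1)$ for $d\ge3$ and small $\delta$. So (C.2) holds. ∎

## D Proof of Theorem 2(b)

Let $\varepsilon^2$ bound $R^+(\hat f_{\hat m})$, and write $T_k=T_k^{\hat m}$. We return to the prior $\Pi$ and apply (B.3) to the selected estimator. The task is to show that selection cannot create much asymmetry.

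We use the following consequence of the bounded differences inequality [4]. If $F_1,\dots,F_M$ are functions of independent variables, and each changes by at most $c_i$ when the $i$th variable changes, then

$$\mathbb E\max_m|F_m-\mathbb EF_m|\le C\Big(\ell\sum_ic_i^2\Big)^{1/2}.\tag{D.1}$$

**Step 1: cross influences are small.** Define $H_{kl}$ like $H_l$, with $\tilde T_k$ in place of $\tilde e$. Thus $H_l=H_{1l}-H_{0l}$. For a kernel $\kappa$ with $|\kappa|\le CK/h$, we have at each $\vartheta$

$$\iint H_{kl}\,\kappa=\mathbb E\sum_ig_{\hat m}(X_{li}),\qquad g_m(y)=\frac1{p_l(y)}\int\tilde T_k^m(x)\Big\{\kappa(x,y)-b(y)\!\int\kappa(x,y')\,dy'\Big\}dx.$$

The function $g_m$ is $O(\rho^d/h)$ and has mean zero under $p_l$. When $l\ne k$, it is independent of $S_l$. By (D.1) and (C.1),

$$\Big|\iint H_{kl}\,\kappa\Big|\le C\sqrt{n\ell}\,\rho^d/h\le\rho_n^{\,d/2-\alpha-1}\,n^{O(\delta)}=o(1)\qquad(l\ne k),\tag{D.2}$$

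because $d>2\alpha+2$. In particular $\Sigma_2=o(1)$.

**Step 2: a flow which preserves the prior.** Fix $k\in\{0,1\}$. Since $a\chi_{i0}=a_i\chi_{i0}+h\chi_{i1}$, we can write

$$\Omega^{(k)}=\sum_{\nu,\nu'}J_{\nu\nu'}\,\phi_\nu(x)\phi_{\nu'}(y).$$

Here $J$ is a constant antisymmetric matrix, whose absolute row sums are at most $\Gamma=Ch^{-2\beta-1}\log n$.

Keeping $\tau$ fixed, consider the flow $\dot t_\nu=\sum_{\nu'}J_{\nu\nu'}\sigma(t_{\nu'})$. It has zero divergence. It also preserves the prior density, whose positive level sets are compact in the open cube. So it is defined for all times and preserves $\Pi$.

Along this flow $\dot p_k=g-(\int g)b$, with $g=p_k\sum_\nu\phi_\nu\dot t_\nu$. The integration by parts of Lemma 2, applied to the statistic $\tilde T_k$, gives

$$\mathbb E\int T_k\,\dot p_k=-\sum_{l=0}^2\mathbb E_\Pi\iint H_{kl}\,\Omega^{(k)}\,p_k(x)p_l(y)\,dx\,dy .$$

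Here and below, $\mathbb E$ includes the average over $\Pi$. By (D.2),

$$|\Sigma_k|\le\Big|\mathbb E\int T_k\,\dot p_k\Big|+o(1).\tag{D.3}$$

Write $p=p_k$, $T=T_k$ and $S=S_k$, and let $p'$ be the density reached at time $\theta\in\mathbb R$. We have $\mathbb E\dot t_\nu^2\le C\Gamma^2$. Since $\ddot t_\nu=\sum_{\nu'}J_{\nu\nu'}\sigma'(t_{\nu'})\dot t_{\nu'}$, we also have $\mathbb E|\ddot t_\nu|\le C\Gamma^2$. The flow is stationary, and the $\phi_\nu$ are $O(h^\beta)$ with bounded overlap. Hence

$$\mathbb E\|p'-p\|^2\le C\theta^2h^{2\beta}\Gamma^2,\qquad\mathbb E\int|p'-p-\theta\dot p|\le C\theta^2h^\beta\Gamma^2.\tag{D.4}$$

**Step 3: moving the sample.** Let $\eta=(1-p'/p)_+$. Independently for each point $X_i$ of $S$, replace it with probability $\eta(X_i)$ by a draw from the density proportional to $(p'-p)_+$. Given $\vartheta$, the new sample $S'$ is iid from $p'$. Unconditionally, $S$ and $S'$ have the same law.

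Let $\Psi_m(S)$ be the maximum of (1) for candidate $m$, divided by $n$. Changing one point changes it by at most $2B/n$. Changing all the parameters of one cube changes $p$ by $O(h^\beta\rho^d)$ in $L^1$. By coupling, it therefore changes $\mathbb E[\Psi_m(S)\mid\vartheta]$ by $O(h^\beta\rho^d)$.

Apply (D.1) first to the sample and then to the cubes. Since $n^{-1/2}\le h^\beta\rho^{d/2}$,

$$\mathbb E\{\Psi_{\hat m}(S')-\Psi_{\hat m}(S)\}\le2\,\mathbb E\max_m|\Psi_m(S)-\mathbb E\Psi_m(S)|\le Ch^\beta\rho^{d/2}\sqrt\ell.\tag{D.5}$$

On the other hand, the density $e^T$ is optimal for $S$ and remains available for $S'$. Therefore

$$\Psi_{\hat m}(S')-\Psi_{\hat m}(S)\ge\frac1n\sum_i\{T(X_i')-T(X_i)\}.$$

Let $\mu$ be the empirical distribution of $S$, and let $\bar T$ be the mean of $T$ under the replacement density. Averaging over the replacements turns the right side into

$$\int(\bar T-T)\,\eta\,d\mu=\int T\,(p'-p)+\int(\bar T-T)\,\eta\,d(\mu-p).$$

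To bound the last integral when $k=0$, write $T=(T_1-f)+\hat c-e$. The case $k=1$ is identical.

- The constants $\bar T$ and $\hat c$ have bounded second moments, so they contribute $O(n^{-1/2})$ in expectation.
- Given $\vartheta$, each $T_1^m-f$ is bounded and independent of $S$. By (D.1), this part contributes $O(\sqrt{\ell/n})$.
- By the Cauchy–Schwarz inequality and the definition of $R^+$, the error $e$ contributes at most $C\varepsilon(\mathbb E\|p'-p\|^2)^{1/2}$.

With (D.4) and (D.5), we obtain for both signs of $\theta$

$$\theta\ \mathbb E\int T\,\dot p\le Ch^\beta\{\rho^{d/2}\sqrt\ell+\varepsilon|\theta|\Gamma+\theta^2\Gamma^2\}.$$

Take $|\theta|=\rho^{d/4}\ell^{1/4}/\Gamma$. Then (D.3) gives

$$|\Sigma_k|\le Ch^{-\beta-1}(\log n)\,(\varepsilon+\rho^{d/4}\ell^{1/4})+o(1).$$

The term in $\varepsilon$ is $O(\varepsilon\rho^{-\alpha})$ by (B.2). The other is at most $\rho_n^{\,d/4-\beta-1}n^{O(\delta)}$, which is $o(1)$ because $d>4\beta+4$. Thus (B.4) holds. ∎

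## E Proofs of the upper bounds

Partition $[0,1]^d$ into cells $Q$ of side $h$ and center $x_Q$. Let $V_D$ be the space of polynomials of degree at most $D$. For a signed measure or a function $\mu$ on a cell, put

$$|\mu|_D=h^{-d}\sup\Big\{\Big|\int_Qg\,d\mu\Big|:\ g\in V_D,\ \sup_Q|g|\le1\Big\}.$$

Let $\mu_k$ be the empirical distribution of $S_k$. Expanding in a basis of $V_D$ and using Bernstein's inequality, we have for each fixed $z>0$

$$\mathbb E|\mu_k-p_k|_D^2\le\frac C{n_kh^d},\qquad\mathbb P(|\mu_k-p_k|_D>z)\le Ce^{-cn_kh^d}.\tag{E.1}$$

The next lemma is a local form of a standard fact on exponential families [2].

**Lemma 5** *Let $|T^\circ|\le B_0$ on $Q$, and let $z=|\mu-e^{T^\circ}|_D$ be smaller than a constant depending on $B_0$, $D$ and $d$. Then $\int_QT\,d\mu-\int_Qe^T$ has a unique maximizer $T$ in $T^\circ+V_D$. It satisfies $|\mu-e^T|_D=0$ and $\sup_Q|T-T^\circ|\le Cz$.*

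*Proof.* Let $g\in V_D$ have supremum norm $y\le1$. By equivalence of norms on $V_D$, passing from $T^\circ$ to $T^\circ+g$ changes the criterion by at most $h^d(zy-cy^2)$. This is negative for $z/c<y\le1$. The criterion is strictly concave, so its maximum is attained within distance $z/c$ of $T^\circ$, and its gradient vanishes there. ∎

### Upper bound in Theorem 1

Take $h\asymp n^{-1/(2s+d)}$ and $D=\lceil s\rceil-1$. For both classes, the model consists of the densities $e^T$ with $T\in V_D$ on each cell and $|T|\le B$, where $B$ is a large constant.

On each cell there is a $T^*\in V_D$ with

$$|p_0-e^{T^*}|_D=0,\qquad\sup_Q|T^*-\log p_0|\le Ch^\beta.$$

For $\beta>0$, apply Lemma 5 to a Taylor polynomial of $\log p_0$. For $\beta=0$ we have $D=0$, and $e^{T^*}$ is the mean of $p_0$ on the cell.

Let $f_Q\in V_D$ be the Taylor polynomial of $f$. The moments of $p_0-e^{T^*}$ vanish, so a constant may be subtracted from $e^f$. Hence

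$$|p_1-e^{T^*+f_Q}|_D\le\big|(e^f-e^{f(x_Q)})(p_0-e^{T^*})\big|_D+C\sup_Q|f-f_Q|.\tag{E.2}$$

The right side is $O(h^{\min(\alpha,1)+\beta}+h^s)=O(h^s)$. This step is the source of the additional derivative.

Let $Z_k=|\mu_k-p_k|_D$. Consider the event on which $Z_0$ and $Z_1$ are below a small constant in every cell. On this event, apply Lemma 5 to $(\mu_0,T^*)$ and to $(\mu_1,T^*+f_Q)$. The resulting maximizers are bounded by $B$, and their exponentials integrate to one by the moment equations. They are therefore the maximum likelihood estimates, and

$$\sup_Q|T_1-T_0-f|\le C(h^s+Z_0+Z_1).\tag{E.3}$$

On the same event $\mu_k(Q)\le Ch^d$, so (E.3) controls both terms of $R^+$. Off the event the error is bounded, and by (E.1) the probability is smaller than any power of $1/n$. Thus

$$R^+\le C\Big\{h^{2s}+\frac1{nh^d}\Big\}\le C\,r_n(s).\qquad∎$$

### Sufficiency in Theorem 3

Take $h\asymp n^{-1/(2\alpha+d)}$ and $D=\lceil\alpha\rceil-1$. The assumption is $N\ge cnh^2$. Since $\alpha>1$, the quantity $Nh^d\ge ch^{2-2\alpha}$ grows like a power of $n$.

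On each cell, choose a function $q_*$ with values in $[e^{-L},e^L]$ which minimizes $|\mu_2-q_*|_{2D}$ to within $1/n$. A finite net of moment vectors suffices for this choice. Since $p_2$ is a competitor,

$$Z_2:=|p_2-q_*|_{2D}\le2|\mu_2-p_2|_{2D}+1/n .$$

For both classes, the model consists of the densities $q_*e^T$ with $T\in V_D$ on each cell and $|T|\le B$. We work on the event where $Z_0$, $Z_1$ and $Z_2$ are small in all cells. Its complement is negligible as before.

If $F$ is bounded in $C^\alpha$, replacing it by its Taylor polynomial gives

$$|F\,(p_2-q_*)|_D\le C\big(Z_2\sup_Q|F|+h^\alpha\big).\tag{E.4}$$

The function $g=\log(p_0/p_2)=\log\{2/(1+e^f)\}$ is bounded in $C^\alpha$. Let $g_Q$ be its Taylor polynomial. By (E.4) with $F=e^g$, Lemma 5 applies to $p_0$ and $T^\circ=\log q_*+g_Q$. It gives a $T^*\in\log q_*+V_D$ with $|p_0-e^{T^*}|_D=0$ and, uniformly on $Q$,

$$p_0-e^{T^*}=e^g(p_2-q_*)+O(Z_2+h^\alpha).$$

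Now use (E.2), and (E.4) with $F=(e^f-e^{f(x_Q)})e^g$, which is $O(h)$ on $Q$. We get

$$|p_1-e^{T^*+f_Q}|_D\le C(hZ_2+h^\alpha).$$

So (E.3) holds with $h^s$ replaced by $hZ_2+h^\alpha$. By (E.1),

$$R^+\le C\Big\{h^{2\alpha}+\frac1{nh^d}+\frac{h^2}{Nh^d}\Big\}\le C\,r_n(\alpha).\qquad∎$$
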